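# A three-term nonlinear conjugate gradient method with optimal complexity for smooth convex functions under Armijo backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract** Li (2018) proved that a family of three-term conjugate gradient methods converges globally with the Armijo line search, and r-linearly on uniformly convex functions. For condition number $\kappa$, the factor obtained there is $1-O(\kappa^{-2})$. We construct a restarted three-term method with sufficient descent directions and the optimal factor $1-\Omega(\kappa^{-1/2})$. Its line search is Armijo backtracking from a trial step chosen by the method. No curvature condition is imposed, gradients are computed only at accepted iterates, and no constant of the problem is an input. Let the gradient be $L$-Lipschitz and the initial steplength at least $1/L$. Apart from an additive logarithmic cost for correcting that steplength, accuracy $\varepsilon$ takes $O(\sqrt\kappa\log(1/\varepsilon))$ gradients for strongly convex functions and $O(\varepsilon^{-1/2})$ for convex functions with a bounded level set. For nonconvex functions bounded below, the gradients tend to zero and an $\varepsilon$-stationary iterate is found in $O(\varepsilon^{-2})$ iterations. If the three-term searches are cut off after a fixed number of reductions, these bounds also hold for the number of function values.

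**Keywords** Nonlinear conjugate gradient method · Armijo line search · Sufficient descent property · Global convergence · Optimal complexity

## 1 Introduction

We study the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$
for a continuously differentiable function $f$ with gradient $g$. Nonlinear conjugate gradient (CG) methods store only a few vectors and move by
$$x_{k+1}=x_k+\alpha_kd_k. \tag{1.2}$$
We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and we use the Euclidean norm. The classical methods, surveyed in [8], combine $g_k$ and $d_{k-1}$. Three-term methods, such as that of Zhang, Zhou and Li [21], take
$$d_k\in\operatorname{span}\{g_k,\ d_{k-1},\ y_{k-1}\}, \tag{1.3}$$
a subspace which also contains the memoryless BFGS direction. The simplest line search is that of Armijo. Given $\delta,\rho\in(0,1)$, it multiplies a trial steplength $\alpha$ by $\rho$ until
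$$f(x_k+\alpha d_k)\le f_k+\delta\alpha g_k^Td_k. \tag{1.4}$$

Our starting point is the family of Li [12],
$$d_k=-g_k+\left(\frac{g_k^Ty_{k-1}}{z_k}-\frac{\|y_{k-1}\|^2g_k^Td_{k-1}}{z_k^2}\right)d_{k-1}+t_k\frac{g_k^Td_{k-1}}{z_k}y_{k-1}, \tag{1.5}$$
where $0\le t_k\le\bar t<1$ and $z_k\ge\tau\|d_{k-1}\|$ for a constant $\tau>0$. For a bounded level set and a Lipschitz gradient, Li proved $\lim\|g_k\|=0$ with the Wolfe search and $\liminf\|g_k\|=0$ with the Armijo search. For uniformly convex functions, Theorem 4 of [12] gives r-linear convergence with either search, with a factor $1-O(\kappa^{-2})$.

A sharper analysis of (1.5) cannot give an accelerated factor under the Armijo rule of [12], which has $\alpha_k\le1$. Take $f(x)=\frac12x^T\operatorname{diag}(1/\kappa,1)x$ and start on the first axis with $0<\|g_0\|\le\tau$. The iterates stay on this axis, and $\|d_k\|\le(1+\|y_{k-1}\|/\tau)^2\|g_k\|\le9\|g_k\|$. Hence $\|x_{k+1}\|\ge(1-9/\kappa)\|x_k\|$.

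Several complexity results for CG methods have appeared since. Chan–Renous-Legoubin and Royer [5] obtained an $O(\varepsilon^{-2})$ nonconvex bound for a restarted method with the Armijo search. Neumaier, Kimiaei and Azmi [17] proved a bound of the same order, and linear convergence to strong minimizers, with a gradient-free line search. Das Gupta, Freund, Sun and Taylor [6] gave examples on which the Polak–Ribière–Polyak and Fletcher–Reeves methods do no better than steepest descent, even with exact searches. The closest result to ours is the C+AG method of Karimi and Vavasis [10]. It attains the optimal convex bounds by switching to Nesterov's method when CG steps make too little progress, and its $\sqrt\kappa$ bound uses the modulus of strong convexity as an input.

Outside the CG class, the optimal rates are well known [14, 15]. They can be attained with monotone function values [2], with exact line searches [7, 16], and without knowledge of the problem constants [9]. These schemes rely on gradients at auxiliary points that need not pass a descent test, or on accurate one-dimensional minimization. The Armijo rule supplies neither. It can stop just before the slope of $f$ changes, so that $y_k=0$ and the new gradient carries no new information.

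We show that the Armijo rule is nevertheless sufficient. For any $\delta,\rho\in(0,1)$ we give one method of the form (1.2)–(1.4), with $g_k^Td_k\le-\frac56\|g_k\|^2$. Suppose that $g$ is $L$-Lipschitz and the initial steplength satisfies $\eta_0\ge1/L$. Up to an additive term $O(\ln(\eta_0L))$ in the counts, the following statements hold.

- If $f$ is bounded below, then $\lim\|g_k\|=0$, and $\|g_k\|\le\varepsilon$ occurs within $O(\varepsilon^{-2})$ iterations (Theorem 1).
- If $f$ is convex with a bounded level set, then $f_k-\min f\le\varepsilon$ after $O(\varepsilon^{-1/2})$ iterations. Better bounds hold under Hölderian growth (Theorem 2).
- If $f$ is strongly convex, then $O(\sqrt\kappa\log(1/\varepsilon))$ iterations suffice (Theorem 3).

Each iteration uses at most one gradient. If a three-term search is given up after a fixed number of reductions, the number of function values has the same order. The orders $\varepsilon^{-2}$, $\varepsilon^{-1/2}$ and $\sqrt\kappa\log(1/\varepsilon)$ match the dimension-free lower bounds for deterministic first-order methods [4, 13, 15]. To our knowledge, the last two have not been obtained before by a descent CG method that uses only Armijo backtracking.

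Several ingredients are known. We keep a short convex combination of past gradients, as in the conjugate subgradient methods of Wolfe [20] and Lemaréchal [11] and the method of shortest residuals [18]. Balancing its length against the decrease of $f$ is in the spirit of the CG analysis of Nemirovsky and Yudin [13]. Our restart rule is a variant of the adaptive restarts in [1, 19]. The new ingredient is the treatment of backtracking. After a rejection we aim again near the rejected point, but with more weight on the gradient. A long run of rejections then ends in a large reduction of the convex combination, which pays for the run.

Section 2 states the algorithm. Section 3 proves global convergence without convexity, and Section 4 establishes the convex rates.

## 2 The algorithm

Fix $\delta,\rho\in(0,1)$, an initial steplength $\eta_0>0$ and a backtracking limit $p\in\{1,2,\dots\}\cup\{\infty\}$. The choice $p=\infty$ gives the usual Armijo search. Put
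$$\theta=\min\{\rho,1-\rho\},\qquad \gamma=\frac{1-\delta}{12},\qquad \xi=\frac{\theta\gamma^2}{2},\qquad q=\sqrt{1+\theta/2}. \tag{2.1}$$
The method takes two kinds of steps.

*Gradient steps.* A steplength $\eta$ is stored. To *refresh* $\eta$ at $x_k$ means to replace it by the largest of $\eta,\rho\eta,\rho^2\eta,\dots$ that satisfies (1.4) for the direction $-g_k$. A gradient step is $x_{k+1}=x_k-\eta g_k$, with $\eta$ refreshed at $x_k$.

*Three-term steps.* Given a vector $v\ne0$ and scalars $h_k,\phi_k>0$, define
$$r=\|v\|,\qquad u=\frac vr,\qquad w_k=u+\phi_k\frac{g_k}{\|g_k\|},\qquad d_k=-g_k-\frac{\|g_k\|}{\phi_k}u. \tag{2.2}$$
Backtrack along $d_k$ from the steplength $h_k\phi_k/\|g_k\|$, with at most $p$ reductions. The trial points are thus $x_k-h_k\rho^iw_k$ for integers $0\le i\le p$. The first one that satisfies (1.4) is $x_{k+1}$. If $p$ is finite and all are rejected, set $\alpha_k=0$; this still counts as a step.

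The step is *full* if the first trial point is accepted, and *short* otherwise. After a short step, the last rejected point can be written as
$$\hat x_k=x_{k+1}-h_k'w_k,\qquad 0<h_k'\le(1-\theta)h_k. \tag{2.3}$$
Indeed, $h_k'=\rho^{i-1}(1-\rho)h_k$ if trial $i\ge1$ is accepted, and $h_k'=\rho^ph_k$ if none is.

We keep $v$ fixed until a step produces a gradient with
$$g_{k+1}^Tu+\gamma\phi_k\|g_{k+1}\|\le r. \tag{2.4}$$
Until then the scalars are updated by
$$(h_{k+1},\phi_{k+1})=\begin{cases}(2h_k,\ \phi_k/2)&\text{after a full step},\\ (h_k',\ q\phi_k)&\text{after a short step}.\end{cases} \tag{2.5}$$
Test (2.4) plays no part in accepting a step. Its purpose is shown by the next lemma, in which $\operatorname{Nr}\{v,g\}$ denotes the point of least norm on the segment $[v,g]$.

**Lemma 1** *If $g_{k+1}\neq0$ satisfies (2.4), then $v^+=\operatorname{Nr}\{v,g_{k+1}\}$ satisfies*
$$g_{k+1}^Tv^+=\|v^+\|^2,\qquad \|v^+\|^2\le\frac{r^2}{1+\gamma^2\phi_k^2}. \tag{2.6}$$

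*Proof* Write $g=g_{k+1}$ and $\phi=\phi_k$. Since $g^Tv<r^2$, we have $v^+\ne v$. So either $v^+=g$ or $(g-v)^Tv^+=0$, and the equality follows in both cases. With $\beta=\gamma\phi r/\|g\|$, inequality (2.4) gives
$$(1+\beta)^2\|v^+\|^2\le\|v+\beta g\|^2\le r^2\left[2(1+\beta)-(1+\gamma^2\phi^2)\right]\le\frac{r^2(1+\beta)^2}{1+\gamma^2\phi^2}.\qquad\square$$

The method also keeps an estimate $\ell$ of the Lipschitz constant. A three-term step that fails (2.4) raises an *alarm* if one of the following holds:

- (E1) $g_{k+1}^Tu>(1+\gamma)r$;
- (E2) the step is short and $\phi_k\ge1$;
- (E3) the step is full, and $(h_k,\phi_k)$ was obtained from (2.5) after a short step.

We shall prove that no alarm occurs when $f$ is convex and $\ell$ is large enough.

**Algorithm 2.1 (The accelerated three-term CG method, ATCG)**

Here $x$ and $g$ denote the current iterate and its gradient. After every step, $a_k=-g_k^Ts_k$ is added to $A$. The method stops if $g=0$.

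*Step 0.* Choose $x_0$. Set $\eta:=\eta_0$, $\ell:=1/\eta_0$, $N:=1$ and $b:=-\infty$.

*Step 1 (new cycle).* Set $F:=f(x)$, $A:=0$ and $\underline r:=\infty$. Take $N$ gradient steps.

*Step 2 (new segment).* Set $v:=g$ and $\ell:=\max\{\ell,\|g\|^2/A\}$.

*Step 3 (new round).* Set $\underline r:=\min\{\underline r,\|v\|\}$, $h:=\xi\sqrt{A/\ell}$ and $\phi:=(\|v\|/\sqrt{\ell A})^{1/2}$.

*Step 4.*
(a) If $\ell A\ge N^2\underline r^2$, go to Step 7.
(b) If $\eta\|g\|^2\ge A$, refresh $\eta$ at $x$. If the inequality still holds after this, take the gradient step and go to Step 2.

*Step 5.* Take a three-term step. If (2.4) holds, set $v:=\operatorname{Nr}\{v,g\}$ and go to Step 3.

*Step 6.* If there is an alarm, set $\ell:=2\ell$ and go to Step 1. Otherwise update $(h,\phi)$ by (2.5) and go to Step 4.

*Step 7.* Set $b:=\max\{b,F-6A\}$. If $f(x)<b$, set $N:=2N$ and $b:=-\infty$. Go to Step 1.

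A cycle is *completed* if it ends in Step 7, and *abandoned* if it ends with an alarm. The steps of a round are its three-term steps; they all use the same $v$ and $\ell$. The number $b$ is a guess of a lower bound for $f$, and $N$ is doubled when this guess is refuted.

Step 4(a) ensures that $v\ne0$ in Step 5. From now on we assume $g_k\ne0$ for all $k$, since otherwise a stationary point has been found. For a three-term step we put
$$P_k=g_k^Tw_k,\qquad Q_k=r+\phi_k\|g_k\|.$$

**Lemma 2** *Every three-term step satisfies*
$$g_k^Tu\le(1+\gamma)r,\qquad r+(1-2\gamma)\phi_k\|g_k\|\le P_k\le(1+\gamma)Q_k. \tag{2.7}$$
*All directions of the ATCG method satisfy $g_k^Td_k\le-\frac56\|g_k\|^2$, and (1.3) holds for $k\ge1$.*

*Proof* At the first step of a round we have $g_k^Tu=r$, by Step 2 or Lemma 1. At a later step, both (2.4) and (E1) failed at step $k-1$, and $\phi_{k-1}\le2\phi_k$. In both cases
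$$r-2\gamma\phi_k\|g_k\|\le g_k^Tu\le(1+\gamma)r.$$
This gives (2.7), because $P_k=g_k^Tu+\phi_k\|g_k\|$. The descent bound follows from $g_k^Td_k=-\|g_k\|P_k/\phi_k$ and $\gamma\le1/12$. It is trivial for gradient steps.

If steps $k-1$ and $k$ are both three-term steps, the old vector $v$ lies in $\operatorname{span}\{d_{k-1},g_{k-1}\}$, and the current one is a combination of the old one and $g_k$. In every other case $d_k$ is a multiple of $g_k$. This proves (1.3). □

In particular, every search is finite, and every step satisfies
$$a_k\ge0,\qquad f_{k+1}\le f_k-\delta a_k. \tag{2.8}$$
The following assumption is in force for the rest of the paper.

**Assumption A** (I) $f^*=\inf f$ is finite. (II) There is $L\ge1/\eta_0$ such that $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z$ in $\Omega=\{x:f(x)\le f_0\}$.

The condition $L\ge1/\eta_0$ can always be met by enlarging $L$, so this assumption is weaker than the one in [12]. We write $\Delta=f_0-f^*$. The letters $c,c_0,C,C_1$ denote positive constants that depend only on $\delta$ and $\rho$, and $C$ may change from line to line.

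## 3 Convergence analysis of the ATCG method with Armijo line search

We first bound the length of a cycle. Progress is measured by the ratio $\sqrt{\ell A}/\|v\|$, taken to be $\infty$ if $v=0$. It is at least $1$ after Step 2 and does not decrease within a segment.

**Lemma 3** *Consider a round with $m\ge1$ steps. Let $M$ be the value of $\sqrt{\ell A}/\|v\|$ at its start, and $M'$ the value just before its last step.*

(i) *We have $m\le CM'$, and every step of the round has $\phi_k\le q$ and $h_k\le M'^2r/\ell$.*

(ii) *If the round ends with (2.4), the value $M^+$ of the ratio after the update of $v$ satisfies $M^+\ge M+cm$.*

*Proof* The round starts with $h=\xi Mr/\ell$ and $\phi^2=1/M\le1$. By (E2), $\phi$ is increased only when it is less than $1$, so $\phi_k\le q$ throughout.

By (E3), the first $m-1$ steps consist of $m_1\ge0$ full steps followed by $m_2\ge0$ short steps. Put $X=2^{m_1}$ and $Y=q^{2m_2}$. The last step uses
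$$\phi^2=\frac{Y}{MX^2}. \tag{3.1}$$
A full step has $a_k=h_kP_k\ge h_kr$. The first $m_1$ steps therefore add at least $(X-1)\xi Mr^2/\ell$ to $A$, and so
$$M'^2\ge M^2+\xi M(X-1)\ge\xi MX. \tag{3.2}$$
It follows that $h_k\le X\xi Mr/\ell\le M'^2r/\ell$ and $X\le M'^2/\xi$. By (3.1), $Y\le q^2MX^2\le q^2M'^4/\xi^2$. Hence $m=m_1+m_2+1\le C(1+\ln M')\le CM'$, which proves (i).

For (ii), combine (2.6), (3.1) and (3.2). Since $M'\ge M$ and $\gamma^2\ge\xi$,
$$(M^+)^2\ge M'^2\left(1+\frac{\gamma^2Y}{MX^2}\right)\ge M^2+\xi M\left(X-1+\frac Y{X^2}\right).$$
We have $Y\ge1$, and either $X=1$ or $X\ge2$. Using also $q^2\le2$, we get
$$X-1+\frac Y{X^2}\ge\frac12\max\left\{X,\frac Y{X^2}\right\}\ge\frac12X^{3/4}\left(\frac Y{X^2}\right)^{1/4}=\frac12(XY)^{1/4}\ge\frac12q^{(m-1)/2}.$$
Let $c=\inf_{j\ge1}\xi q^{(j-1)/2}/(6j^2)$, which lies in $(0,1)$ because $q>1$. As $M\ge1$, we conclude that
$$(M^+)^2\ge M^2+3cm^2M\ge(M+cm)^2.\qquad\square$$

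**Lemma 4** *A cycle with parameter $N$, whether completed or abandoned, has at most $C_1N$ steps.*

*Proof* It suffices to bound the length of any finite initial part of the cycle, so we restrict attention to such a part. Call a visit to Step 4 a *pass* if the test in Step 4(a) fails. Apart from the $N$ steps of Step 1, every step is immediately preceded by a pass. We may assume that there is at least one pass.

Number the segments that contain a pass by $1,\dots,J$. Let $B_j$ be the value of $\ell A$ at the last pass of segment $j$, and let $r_*>0$ be the value of $\underline r$ at the last pass of segment $J$. Put $N_j=\sqrt{B_j}/r_*$. Then $N_J<N$, and at every pass of segment $j$,
$$1\le\sqrt{\ell A}/\|v\|\le N_j.$$
For $j<J$, segment $j$ ends with a gradient step in Step 4(b), which at least doubles $A$. Since $\ell$ never decreases, $B_{j+1}\ge2B_j$. Hence $\sum_jN_j\le N/(1-2^{-1/2})\le4N$.

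Consider the nonempty rounds of segment $j$. All but the last end with (2.4), so by Lemma 3(ii) they contain at most $N_j/c$ steps in total. The last has at most $CN_j$ steps by Lemma 3(i). The number of steps is thus at most $N+\sum_j(N_j/c+CN_j+1)\le C_1N$. □

**Lemma 5** *We always have $\eta\ge c_0/L$, where $c_0=\min\{1,2\rho(1-\delta)\}$. The first $K$ steps use at most $K+1$ gradients. For finite $p$ they use at most*
$$(p+2)K+C(1+\ln(\eta_0L)) \tag{3.3}$$
*function values. For every $p$, including $p=\infty$, a three-term step in a cycle with parameter $N$ uses at most $C(1+\ln(\eta_0LN))$ trial points.*

*Proof* Let $d$ be a descent direction at $x_k$. Since $f$ is bounded below, there is a smallest $\bar\alpha>0$ for which (1.4), with direction $d$, is an equality. The segment from $x_k$ to $x_k+\bar\alpha d$ lies in $\Omega$, so
$$\delta\bar\alpha g_k^Td\le\bar\alpha g_k^Td+\tfrac12L\bar\alpha^2\|d\|^2.$$
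Therefore (1.4) holds whenever
$$0<\alpha\le\frac{2(1-\delta)|g_k^Td|}{L\|d\|^2}. \tag{3.4}$$
Taking $d=-g_k$ gives the bound on $\eta$. All refreshes together thus make at most $\log_{1/\rho}(\eta_0L/c_0)$ reductions. Each step involves at most one refresh, at most $p+1$ other trial points and at most one new gradient. This proves the two counts.

For a three-term step, $P_k\ge r$ and $\|w_k\|\le1+q\le3$. By (3.4), the point $x_k-\lambda w_k$ is accepted if $0<\lambda\le2(1-\delta)r/(9L)$. Lemma 3(i) and Step 4(a) give $h_k\le N^2r/\ell\le\eta_0N^2r$. The last claim follows. □

**Theorem 1** *Under Assumption A, the ATCG method satisfies*
$$\lim_{k\to\infty}\|g_k\|=0,\qquad \min_{0\le k<K}\|g_k\|^2\le\frac{CL\Delta}{K}\quad(K\ge1). \tag{3.5}$$

*Proof* By Lemma 4 every cycle is finite. Let $A_j$ be the final value of $A$ in cycle $j$. By (2.8), $\sum_jA_j\le\Delta/\delta$, so $A_j\to0$.

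Let step $k$ belong to cycle $j$. If it is a gradient step, then $\eta\|g_k\|^2=a_k\le A_j$. If it is a three-term step, then $\eta\|g_k\|^2<A_j$ by Step 4(b). Hence $\|g_k\|^2\le LA_j/c_0$, which proves the limit.

Each cycle begins with $N$ gradient steps and has at most $C_1N$ steps. So at least $K/C_1$ of the first $K$ steps are gradient steps. Each of them decreases $f$ by at least $\delta c_0\|g_k\|^2/L$, and summation gives the second claim. □

## 4 Linear convergence rate and convex complexity

In this section we add the following assumption.

**Assumption B** The function $f$ is convex, its gradient is $L$-Lipschitz on $\mathbb R^n$ with $L\ge1/\eta_0$, and its set of minimizers $X^*$ is nonempty. There are $H>0$ and $\nu\in[0,\frac12]$ such that
$$\operatorname{dist}(x,X^*)\le H(f(x)-f^*)^\nu\qquad\text{for all }x\in\Omega\setminus X^*. \tag{4.1}$$

If $\Omega$ is bounded, (4.1) holds with $\nu=0$ and $H=\sup_{x\in\Omega}\operatorname{dist}(x,X^*)$. If $f$ is $\mu$-strongly convex, it holds with $\nu=\frac12$ and $H=\sqrt{2/\mu}$.

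We use the standard inequalities for a convex function with $L$-Lipschitz gradient [15, Theorem 2.1.5]: for all $x,z\in\mathbb R^n$,
$$\frac{\|g(z)-g(x)\|^2}{2L}\le f(z)-f(x)-g(x)^T(z-x)\le\frac L2\|z-x\|^2. \tag{4.2}$$
Applied to $x_k$ and $x_{k+1}$ in both orders, and combined with $f_{k+1}\le f_k$, they yield
$$\|y_k\|^2\le Ly_k^Ts_k,\qquad \|y_k\|^2\le2La_k. \tag{4.3}$$

The next lemma takes the place of the curvature condition. Its main point is (E3): a full step that follows a short one lands so near the rejected point that the slope must have changed.

**Lemma 6** *Under Assumption B, no alarm occurs when $\ell\ge L$. Moreover, $\ell\le\bar L:=(2+1/c_0)L$ at all times.*

*Proof* Consider a round with $\ell\ge L$. Write $s_k=-\lambda_kw_k$ with $0\le\lambda_k\le h_k$, and put $\xi_k=\ell h_k\phi_k^2/r$. At the first step $\xi_k=\xi$. By (2.3) and (2.5), a full step halves $\xi_k$, and a short step multiplies it by at most $(1-\theta)q^2\le1-\theta/2$. Thus, over the round,
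$$\xi_k\le\xi\le\gamma^2/4,\qquad \sum_k\xi_k\le2\xi/\theta=\gamma^2. \tag{4.4}$$
By (4.3) and (2.7), we have $\phi_k^2\|y_k\|^2\le2L\lambda_kP_k\phi_k^2\le2\xi_krP_k\le\gamma^2Q_k^2$. That is,
$$\phi_k\|y_k\|\le\gamma Q_k. \tag{4.5}$$

*Exclusion of (E1).* If $\lambda_k>0$, the first inequality in (4.3) gives
$$y_k^Tu\le\phi_k\|y_k\|-\frac{\|y_k\|^2}{L\lambda_k}\le\frac{L\lambda_k\phi_k^2}4\le\frac{\xi_kr}4.$$
If $\lambda_k=0$, then $y_k=0$. The round starts with $g^Tu=r$, so (4.4) gives $g_{k+1}^Tu\le(1+\gamma^2/4)r$ at every step.

*Exclusion of (E2).* If $\phi_k\ge1$, then $\|w_k\|\le2\phi_k$. By (4.2), $P_k\ge r$ and $2\xi_k\le1-\delta$,
$$f(x_k-h_kw_k)\le f_k-h_kP_k+2\xi_kh_kr\le f_k-\delta h_kP_k.$$
So the step is full.

*Exclusion of (E3).* Let steps $k$ and $k+1$ belong to the round, with step $k$ short and step $k+1$ full. We show that step $k+1$ satisfies (2.4).

Put $h=h_{k+1}=h_k'$. The point $\hat x_k=x_k-(\lambda_k+h)w_k$ was rejected, while $f_{k+1}\le f_k-\delta\lambda_kP_k$. Subtracting gives
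$$f(\hat x_k)-f_{k+1}>-\delta hP_k\ge-(\delta+\gamma)hQ_k. \tag{4.6}$$
Since (2.4) failed at step $k$, we obtain from (4.5) that
$$g_{k+1}^Tw_k\ge r-\gamma\phi_k(\|g_k\|+\|y_k\|)+\phi_k(\|g_k\|-\|y_k\|)\ge(1-3\gamma)Q_k. \tag{4.7}$$
Define $D(x)=f(x)-f_{k+1}-g_{k+1}^T(x-x_{k+1})$. By (2.3), (4.6), (4.7) and $1-\delta=12\gamma$,
$$D(\hat x_k)\ge(1-\delta-4\gamma)hQ_k=8\gamma hQ_k. \tag{4.8}$$

The gradient of $D$ is $L$-Lipschitz, and $\|\nabla D\|^2\le2LD$ by (4.2). Hence, for all $x$ and $z$,
$$D(z)\le D(x)+\sqrt{2LD(x)}\,\|z-x\|+\tfrac L2\|z-x\|^2\le2D(x)+L\|z-x\|^2. \tag{4.9}$$
Since $x_{k+2}-\hat x_k=h(w_k-w_{k+1})$ and $\phi_k\le\phi_{k+1}$, we have
$$L\|x_{k+2}-\hat x_k\|^2\le4\ell h^2\phi_{k+1}^2=4\xi_{k+1}hr\le\gamma hQ_k.$$
Also $Q_{k+1}\le q(1+\gamma)Q_k\le\frac54Q_k$, by (4.5), $q^2\le\frac54$ and $\gamma\le\frac1{12}$. Thus (4.8) and (4.9) imply
$$D(x_{k+2})\ge\tfrac72\gamma hQ_k\ge\tfrac{14}5\gamma hQ_{k+1}.$$

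On the other hand, convexity gives $D(x_{k+2})\le y_{k+1}^Ts_{k+1}=-hy_{k+1}^Tw_{k+1}$. Using (4.5) at step $k+1$, we get
$$y_{k+1}^Tu\le y_{k+1}^Tw_{k+1}+\phi_{k+1}\|y_{k+1}\|\le-\tfrac95\gamma Q_{k+1}.$$
Finally, by (2.7) and (4.5),
$$\begin{aligned}g_{k+2}^Tu+\gamma\phi_{k+1}\|g_{k+2}\|&\le(1+\gamma)r-\tfrac95\gamma Q_{k+1}+\gamma\phi_{k+1}\|g_{k+1}\|+\gamma^2Q_{k+1}\\&=r-\gamma\left(\tfrac45-\gamma\right)Q_{k+1}\le r.\end{aligned}$$
So (2.4) holds, and there is no alarm.

*The bound on $\ell$.* Initially $\ell\le L$, and we have shown that Step 6 doubles $\ell$ only if $\ell<L$. Step 2 always follows a gradient step, say step $k$. For this step (4.3) gives $y_k^Tg_k\le0$, and hence
$$\|g_{k+1}\|^2\le\|g_k\|^2+\|y_k\|^2\le(1/\eta+2L)a_k\le\bar LA.$$
So Step 2 also preserves $\ell\le\bar L$. □

For $e>0$ define $\Lambda(e)=He^{\nu-1/2}$, a nonincreasing function. By (4.2) and (4.1), $\Delta\le\frac L2H^2\Delta^{2\nu}$. Therefore
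$$\sqrt L\,\Lambda(e)\ge1\qquad(0<e\le\Delta). \tag{4.10}$$
We call $e=F-f^*$ the *gap* of a cycle.

**Lemma 7** *Let Assumption B hold. Consider a completed cycle with parameter $N$, gap $e$ and final values $A$ and $\ell$. If $6A<e$, then*
$$A\ge\frac{eN^2}{4\ell\Lambda(e)^2}\qquad\text{and}\qquad N\le\sqrt\ell\,\Lambda(e). \tag{4.11}$$

*Proof* We claim that, at every visit to Step 4, the current values satisfy
$$f(x)\ge F-3A+v^T(x-x_k)\qquad\text{for all }x\in\mathbb R^n. \tag{4.12}$$
Convexity gives $f_{i+1}\ge f_i-a_i$ for each step, so $f_k\ge F-A$. Thus (4.12) always holds with $g_k$ in place of $v$. It therefore holds after Step 2, and it is preserved when $v$ is replaced by a convex combination of $v$ and the current gradient. It is also preserved by a three-term step $s_k=-\lambda_kw_k$, because
$$v^Ts_k\ge-\lambda_kr\|w_k\|\ge-3\lambda_kP_k=-3a_k.$$
This proves the claim.

Apply (4.12) at a visit where $\|v\|$ equals the final value of $\underline r$, with $x$ the minimizer nearest to $x_k$. Since $A$ does not decrease during the cycle, (4.1) and Step 4(a) give, for the final values,
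$$e\le3A+\underline rHe^\nu\le3A+\frac{\sqrt{\ell Ae}\,\Lambda(e)}N.$$
If $6A<e$, the last term exceeds $e/2$, which gives the first inequality in (4.11). The second follows from the first and $A<e/6$. □

**Theorem 2** *Let Assumption B hold and let $0<\varepsilon<\Delta$. The ATCG method satisfies $f_k-f^*\le\varepsilon$ for all $k\ge K(\varepsilon)$, where*
$$K(\varepsilon)=C\sqrt L\,H\varepsilon^{\nu-1/2}\left(1+\min\left\{\ln\frac\Delta\varepsilon,\ \frac1{1-2\nu}\right\}\right)+C\ln(\eta_0L). \tag{4.13}$$
*Here $1/0=\infty$, and $C$ depends only on $\delta$ and $\rho$. This accuracy is reached with at most $K(\varepsilon)+1$ gradients and, if $p$ is finite, with $O(pK(\varepsilon))$ function values.*

*Proof* Since $f_k$ is nonincreasing, it suffices to bound the total length of the cycles whose gap exceeds $\varepsilon$. We consider only these cycles. Put $\bar N=\sqrt{\bar L}\,\Lambda(\varepsilon)$.

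*The size of $N$.* Step 7 doubles $N$ only if $b>f^*$. In that case some completed cycle with the current $N$ had $6A<e$, and Lemma 7 applies to it. Neither $\ell$ nor $\Lambda(e)$ decreases as the method proceeds. Hence, throughout any cycle with gap $e$,
$$N\le\max\{1,\ 2\sqrt\ell\,\Lambda(e)\}\le2\sqrt{\bar L}\,\Lambda(e)\le2\bar N, \tag{4.14}$$
where we used Lemma 6 and (4.10).

*Abandoned cycles.* By Lemma 6, the values $\ell_1,\ell_2,\dots$ of $\ell$ at successive alarms lie in $[1/\eta_0,L)$, and $\ell_{i+1}\ge2\ell_i$. By Lemma 4 and (4.14), the total length of the abandoned cycles is at most
$$C_1\sum_i\left(1+2\sqrt{\ell_i}\,\Lambda(\varepsilon)\right)\le C_1\left(1+\log_2(\eta_0L)+7\bar N\right). \tag{4.15}$$

*Completed cycles.* Fix a value of $N$, and suppose that at least $J\ge2$ completed cycles use it. For the first $J$ of them, let $F_i$, $A_i$ and $e_i$ be the starting value, the final value of $A$ and the gap. Put
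$$b_i=\max_{j\le i}(F_j-6A_j),\qquad T_i=F_i-b_i\le6A_i.$$
For $i<J$, cycle $i$ ends with a function value that is at least $b_i$, since $N$ is not doubled. By (2.8) this value is at most $F_i-\delta A_i$. Consequently
$$\delta A_i\le T_i,\qquad T_{i+1}\le T_i-\delta A_i\le(1-\delta/6)T_i\qquad(i<J).$$
Since $T_1=6A_1\le6e_1/\delta$, we get
$$A_{J-1}\le\frac{6e_1}{\delta^2}\left(1-\frac\delta6\right)^{J-2}.$$
On the other hand, Lemma 7 and (4.14) give
$$A_{J-1}\ge\varepsilon\min\left\{\frac16,\ \frac{N^2}{4\bar N^2}\right\}\ge\frac\varepsilon6\left(\frac N{2\bar N}\right)^2.$$
Comparing the two bounds yields
$$J\le2+\frac6\delta\left(\ln\frac{36}{\delta^2}+2\ln\frac{2\bar N}N+\ln\frac{e_1}\varepsilon\right). \tag{4.16}$$
This is also true if $J=1$.

We always have $\ln(e_1/\varepsilon)\le\ln(\Delta/\varepsilon)$. If $\nu<\frac12$, then (4.14) gives $N\le2\bar N(\varepsilon/e_1)^{1/2-\nu}$, so we also have
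$$\ln\frac{e_1}\varepsilon\le\frac2{1-2\nu}\ln\frac{2\bar N}N.$$

The possible values of $N$ are the powers of two not exceeding $2\bar N$. Summing over them, and using $t\ln(1/t)\le\sqrt t$ on $(0,1]$, we find
$$\sum_NN\le4\bar N,\qquad\sum_NN\ln\frac{2\bar N}N\le\frac{2\bar N}{1-2^{-1/2}}\le7\bar N.$$
Now multiply (4.16) by $C_1N$, sum over $N$ and add (4.15). Since $1\le\bar N\le C\sqrt L\,\Lambda(\varepsilon)$, the result is (4.13). The evaluation counts follow from Lemma 5. □

For $\nu=0$ the leading term of (4.13) is $O(H\sqrt{L/\varepsilon})$. The case $\nu=\frac12$ gives the accelerated counterpart of Theorem 4 in [12]. It does not require second derivatives.

**Theorem 3** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, where $L\ge1/\eta_0$. Let $x^*$ be its minimizer and put $\kappa=L/\mu$. There is a constant $C$, depending only on $\delta$ and $\rho$, such that the ATCG method satisfies*
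$$\|x_k-x^*\|\le\sqrt{\frac{6\eta_0L\Delta}\mu}\,\exp\left(-\frac k{C\sqrt\kappa}\right)\qquad(k\ge0). \tag{4.17}$$
*For $0<\varepsilon<\Delta$, it reaches $f_k-f^*\le\varepsilon$ with at most*
$$C\sqrt\kappa\left(1+\ln\frac\Delta\varepsilon\right)+C\ln(\eta_0L) \tag{4.18}$$
*gradients. If $p$ is finite, the number of function values is at most $p$ times (4.18).*

*Proof* The counts are those of Theorem 2 with $\nu=\frac12$ and $H=\sqrt{2/\mu}$, after enlarging $C$. Every $\varepsilon\in(0,f_k-f^*)$ satisfies $k<K(\varepsilon)$. Letting $\varepsilon$ increase to $f_k-f^*$ gives
$$k\le C\sqrt\kappa\,\ln\frac{3\eta_0L\Delta}{f_k-f^*}.$$
Together with $\frac\mu2\|x_k-x^*\|^2\le f_k-f^*$, this yields (4.17). □

**Remark 1** The condition on $\eta_0$ can be met without knowing $L$. In the setting of Theorem 3, one extra gradient at any $z\ne x_0$ gives $\eta_0=\|z-x_0\|/\|g(z)-g_0\|$. Then $1\le\eta_0L\le\kappa$, and the last term of (4.18) is absorbed by the first. With this choice and $p=\infty$, Lemma 5 and (4.14) bound the number of function values by (4.18) times $C(1+\ln\kappa)$. We do not know whether this factor can be avoided when backtracking is never cut off.

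**Remark 2** The ATCG method shares the subspace (1.3) and the test (1.4) with the methods of [12], but it has its own coefficients, restarts and first trial steps. We do not claim finite termination on quadratics. The constants in the proofs are large and have not been optimized. No numerical experiments are reported, so the results concern worst-case orders only.
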